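\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pfof}[1]{\medskip\noindent\textbf{Proof of #1}.}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\begin{frontmatter}
\title{Exact Conditions for Strong Consistency of Least Squares for Discretely Observed Reflected Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary diffusion reflected in a bounded interval is observed with its regulators at step $h_n$, where $h_n\to0$ and $nh_n\to\infty$. We consider identifiable drifts that are Lipschitz in the parameter, with an $L^q$ envelope, $2\le q<\infty$. We prove that least squares is strongly consistent in all such models if and only if the first $N$ sampling grids contain $O(N^{q/2})$ distinct times and the grids of horizon at most $T$ use $e^{O(T)}$ distinct steps. For strictly decreasing steps and nondecreasing horizons, this means $q\ge4$ and $\liminf nh_n/\log n>0$. Consistency in probability needs only $q=2$. The proof rests on an exact criterion for the pointwise ergodic theorem along shrinking grids. For linear drifts $\theta g$ with $g\in L^4$ and $\theta\neq0$, we also find the necessary and sufficient sampling condition for the usual central limit theorem.
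\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
Fix $\sigma>0$, finite barriers $a<b$ and a bounded open interval $\Theta$. On a filtered probability space carrying a standard Brownian motion $W$, consider
\begin{equation}\label{sde}
\mathrm{d}X_t=f(X_t,\theta_0)\dd t+\sigma\dd W_t+\mathrm{d}L_t-\mathrm{d}R_t,\qquad X_t\in[a,b].
\end{equation}
The regulators $L$ and $R$ are continuous and nondecreasing, and they grow only when $X=a$ and $X=b$, respectively. The parameter $\theta_0\in\Theta$ is unknown. At stage $n$, the triple $(X,L,R)$ is recorded at the times $t_k=kh_n$, $0\le k\le n$. The nonlinear least squares estimator (NLSE) $\hat\theta_n$ is a measurable minimizer over $\overline\Theta$ of
\[
\Psi_n(\theta)=\frac1{nh_n^2}\sum_{k=0}^{n-1}\big|\delta X_{t_k}-f(X_{t_k},\theta)h_n-\delta L_{t_k}+\delta R_{t_k}\big|^2,
\]
where $\delta$ denotes the increment over $[t_k,t_{k+1}]$.

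For diffusions without reflection, strong consistency of least squares was studied in \cite{Kasonga}, and asymptotic normality for smooth coefficients under $nh_n^3\to0$ goes back to \cite{FZ,Yoshida}. For reflected processes, continuous observation is treated in \cite{Bo,HZ2}, and the Ornstein--Uhlenbeck model at a fixed step in \cite{Hu}. Han and Zhang \cite{HZ} introduced the estimator above. For smooth drifts they obtained consistency in probability and asymptotic normality, assuming $h_n\to0$, $nh_n\to\infty$ and $nh_n^{1+2\alpha}\to0$ with $\alpha<1/2$. For one barrier they also state almost sure consistency.

Their starting point \cite[Theorem 1]{HZ} is the convergence of
\[
A_n(g)=\frac1n\sum_{k=0}^{n-1}g(X_{kh_n})
\]
to the stationary mean of $g$. It is stated for all $g\in L^1$ and used in the almost sure sense. For a fixed step this is Birkhoff's theorem. When the step shrinks, however, each stage may inspect the path at new times. We show that the statement is then false for every strictly decreasing sequence of steps. It remains true for the continuous functions to which \cite{HZ} applies it.

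This paper determines how far the ergodic theorem and the strong consistency of the NLSE extend. For arbitrary steps with $h_n\to0$ and $nh_n\to\infty$, the answer is given by two counting functions. For the usual steps $h_n=c_0n^{-\beta}$ we can decide each function separately. If $g\ge0$, then $A_n(g)$ has a finite almost sure limit exactly when $g\in L^2$. For a drift $\theta g$ with $0\neq g\in L^2$ and $\theta_0\ne0$, the NLSE is strongly consistent exactly when $g\in L^4$.

The closest results for Markov processes concern the error of the Riemann sum $A_n(g)$. They give higher moment bounds for bounded $g$ \cite{GKK}, mean square bounds for $g\in L^2$ and smoother classes \cite{AC}, and a limit law for $g$ of bounded variation \cite{BV}. We know of no earlier exact criterion for almost sure convergence. The exponent $2$ is familiar for independent summands, from the theorem of Hsu, Robbins and Erd\H{o}s \cite{HR,Erdos} and from Pruss's theorem on randomly sampled Riemann sums \cite{Pruss}. For ordinary Riemann sums with a random shift, $L^1$ suffices on nested grids \cite{Jessen}. On general grids, a singularity that is not square integrable can destroy convergence \cite{MZ,Ursell}, and even boundedness does not suffice \cite{Rudin}. Our summands are strongly dependent, both within a grid and between grids, and none of these theorems applies to them.

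Section \ref{sec2} states the results, including an extension of the sufficient conditions to one barrier. Section \ref{sec3} gives examples, Section \ref{sec4} contains the proofs, and Section \ref{sec5} records what is left open.

\section{Main Results}\label{sec2}
\subsection{Notation and Assumptions}
Functions are Borel and finite-valued, $L^p=L^p([a,b])$, and $|E|$ is the Lebesgue measure of $E$. Write $f_0=f(\cdot,\theta_0)$ and $T_n=nh_n$. We use the following conditions, where $2\le q<\infty$.
\begin{enumerate}[i.]
\item $h_n\to0$ and $T_n\to\infty$.
\item For every $\theta\in\overline\Theta\setminus\{\theta_0\}$, the set $\{f(\cdot,\theta)\ne f_0\}$ has positive measure.
\item There is $F\in L^q$ such that, for all $x$ and all $\theta,\theta'\in\overline\Theta$,
\[
|f(x,\theta)|\le F(x),\qquad |f(x,\theta)-f(x,\theta')|\le F(x)|\theta-\theta'|.
\]
\end{enumerate}
Condition i is assumed throughout. A triple $(\Theta,f,\theta_0)$ satisfying ii and iii is an \emph{$L^q$ model}. It is \emph{linear} if $f(x,\theta)=\theta g(x)$. No continuity in $x$ is required.

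For $f_0\in L^2$, Eq. (\ref{sde}) has a weak solution, unique in law. It is reversible, with invariant density
\[
\pi(x)\propto\exp\Big(\frac2{\sigma^2}\int_a^xf_0(y)\dd y\Big),
\]
which is bounded above and away from zero. We write $\pi(g)=\int g\pi\dd x$. The laws with $X_0=x$ and $X_0\sim\pi$ are $\PP_x$ and $\PP_\pi$.

Let $S_N=\{kh_n:1\le k<n\le N\}$, and define
\[
M(N)=\#S_N,\qquad J(T)=\#\{h_n:T_n\le T\}.
\]
Both functions count distinct values. Our two conditions on the steps are
\[
(\mathrm M_p)\quad M(N)=O(N^p),\qquad\qquad(\mathrm J)\quad \log J(T)=O(T)\ \text{ as }T\to\infty.
\]
Condition $(\mathrm M_2)$ always holds. The first result is the ergodic theorem.

\begin{thm}\label{erg}
Let $f_0\in L^2$ and $1\le p<\infty$.
\begin{enumerate}[(a)]
\item If $(\mathrm M_p)$ holds and $g\in L^p$, then $A_n(g)\to\pi(g)$ $\PP_\pi$-almost surely. If $g\in L^2$, this also holds $\PP_x$-almost surely for every $x$.
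\item If $(\mathrm M_p)$ fails, there is a nonnegative $g\in L^p$, not depending on $f_0$, such that $\limsup A_n(g)=\infty$ $\PP_x$-almost surely for every $x$.
\item Let $h_n=c_0n^{-\beta}$ with $c_0>0$ and $0<\beta<1$. For every nonnegative $g\notin L^2$ and every $x$, we have $\limsup A_n(g)=\infty$ $\PP_x$-almost surely.
\end{enumerate}
\end{thm}

To make the conditions explicit, let $K(N)=\#\{h_n:N<n\le2N\}$.

\begin{prop}\label{count}
Condition $(\mathrm M_1)$ holds if and only if $K(N)$ is bounded. If the steps are pairwise distinct, then $(\mathrm M_p)$ holds if and only if $p\ge2$. If, in addition, $T_n$ is nondecreasing, then $(\mathrm J)$ holds if and only if $\liminf T_n/\log n>0$.
\end{prop}

Thus the stationary ergodic theorem holds on all of $L^1$ precisely when the step takes a bounded number of values each time $n$ doubles.

\subsection{Asymptotic Behavior of the NLSE}
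Our main result is the following.

\begin{thm}\label{main}
Let $2\le q<\infty$ and $x\in[a,b]$.
\begin{enumerate}[(a)]
\item In every $L^2$ model, $\hat\theta_n\to\theta_0$ in $\PP_x$-probability.
\item We have $\hat\theta_n\to\theta_0$ $\PP_\pi$-almost surely in every $L^q$ model if and only if both $(\mathrm M_{q/2})$ and $(\mathrm J)$ hold.
\item For $q\ge4$, we have $\hat\theta_n\to\theta_0$ $\PP_x$-almost surely in every $L^q$ model if and only if $(\mathrm J)$ holds.
\end{enumerate}
When a condition in (b) or (c) fails, there is a linear $L^q$ model in which $\hat\theta_n$ diverges almost surely. When $(\mathrm J)$ fails, its function $g$ can be taken continuous.
\end{thm}

For power steps the integrability condition is exact in each individual linear model.

\begin{thm}\label{power}
Let $h_n=c_0n^{-\beta}$ with $c_0>0$ and $0<\beta<1$, and consider a linear $L^2$ model with $\theta_0\ne0$. Under every $\PP_x$, the NLSE converges almost surely to $\theta_0$ if $g\in L^4$, and diverges almost surely if $g\notin L^4$.
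\end{thm}

The limit law is governed instead by the modulus
\[
\omega(\delta)^2=\frac1\delta\iint_{x,y\in[a,b],\ |x-y|\le\delta}\big(g(x)-g(y)\big)^2\dd x\dd y .
\]

\begin{thm}\label{clt}
Consider a linear $L^2$ model under any $\PP_x$. If $nh_n\,\omega(\sqrt{h_n})^4\to0$, then
\[
\sqrt{nh_n}\,(\hat\theta_n-\theta_0)\Longrightarrow\mathcal N\big(0,\sigma^2/\pi(g^2)\big).
\]
If $g\in L^4$ and $\theta_0\neq0$, the condition is also necessary for this limit. In that case the limit requires $nh_n^3\to0$, unless $g$ is almost everywhere constant.
\end{thm}

\subsection{An Extension}
The sufficient conditions use only one property of the transition semigroup $(P_t)$: there are an integer $m$ and a constant $C_1\ge1$ such that
\begin{equation}\label{H}
P_h\phi\le\frac{C_1}h\int_0^{mh}P_t\phi\dd t\qquad\text{for all }\phi\ge0\text{ and }0<h\le1/m.
\end{equation}

\begin{thm}\label{ext}
\begin{enumerate}[(a)]
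\item Let $X$ be a stationary ergodic Markov process with continuous paths in a Polish space and marginal law $\pi$. If (\ref{H}) and $(\mathrm M_p)$ hold, then $A_n(g)\to\pi(g)$ almost surely for every $g\in L^p(\pi)$.
\item Consider Eq. (\ref{sde}) on $[a,\infty)$, with $R=0$. Suppose that $f_0$ is bounded, that an invariant probability $\pi$ exists, and that ii and iii hold with $F\in L^q(\pi)$. Then $(\mathrm M_{q/2})$ and $(\mathrm J)$ imply $\hat\theta_n\to\theta_0$ $\PP_\pi$-almost surely.
\end{enumerate}
\end{thm}

\section{Examples}\label{sec3}
\subsection{Power drifts}
Take $a=0$, $\theta_0\neq0$ and $f(x,\theta)=-\theta x^\gamma$, with $f(0,\theta)=0$. Here $-1/2<\gamma\le1$ and $\gamma\ne0$. The values $\gamma=1/2$ and $2/3$ are simulated in \cite{HZ}, although they violate the Lipschitz assumption made there. Splitting the double integral at distance $\delta$ from the origin gives
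\[
\omega(\delta)^2\asymp\delta^{1+2\gamma}+\delta^2\int_\delta^bx^{2\gamma-2}\dd x\qquad(\delta\to0).
\]
The condition in Theorem \ref{clt} therefore reads
\[
\begin{cases}
nh_n^{2+2\gamma}\to0,&\gamma<1/2,\\
nh_n^3\log^2h_n\to0,&\gamma=1/2,\\
nh_n^3\to0,&\gamma>1/2.
\end{cases}
\]
It is always sufficient, and it is necessary when $\gamma>-1/4$. For power steps, the NLSE is strongly consistent exactly when $\gamma>-1/4$. For instance, if $\gamma=-1/3$ and $h_n=n^{-4/5}$, the NLSE has the usual normal limit and yet diverges along almost every path.

\subsection{The choice of steps}
Round the steps $n^{-4/5}$ down to powers of $2$. No step changes by more than a factor of two, but now $(\mathrm M_1)$ and $(\mathrm J)$ hold. Under $\PP_\pi$, the NLSE becomes strongly consistent in every $L^2$ model, including the last one.

The steps $h_n=n^{-1}\sqrt{\log(n+1)}$ satisfy all the sampling assumptions of \cite{HZ}, but they violate $(\mathrm J)$. With these steps, strong consistency fails in some linear model with a continuous drift.

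\section{Proofs of the Main Results}\label{sec4}
The positive constants $c,C$ may change from line to line. We call the grid of stage $n$ \emph{row $n$}, and put $\kappa_n(t)=h_n\lfloor t/h_n\rfloor$. Sums over $N$ run over powers of $2$, and \emph{block $N$} consists of the rows $N<n\le2N$.

We first collect some facts about $X$. Extend $\pi$ to a function $\rho$ on $\mathbb R$ by repeated reflection at $a$ and $b$. Then $X$ is obtained by folding onto $[a,b]$ the diffusion with generator $\frac{\sigma^2}{2\rho}\partial_x(\rho\,\partial_x)$. In the coordinate $z=\int^x\rho$, this generator is $\frac{\sigma^2}2\partial_z(\rho^2\partial_z)$. By Aronson's theorem \cite{Aronson}, a uniformly elliptic divergence form operator with bounded measurable coefficients, and possibly a bounded drift, has two-sided Gaussian heat kernel bounds for $t\le1$. Summing over reflected images gives, for the transition density of $X$,
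\begin{equation}\label{G}
\frac{c}{\sqrt t}\,e^{-C(x-y)^2/t}\le p_t(x,y)\le\frac{C}{\sqrt t}\,e^{-c(x-y)^2/t},\qquad0<t\le1 .
\end{equation}
For a large fixed $m$, this gives $p_h\le C_1p_t$ whenever $(m-1)h\le t\le mh\le1$, which proves (\ref{H}). It also gives
\begin{equation}\label{U}
p_t\le C(1+t^{-1/2})\quad(t>0),\qquad p_t\ge c\quad(t\ge1).
\end{equation}
Hence $X$ is ergodic and has a spectral gap, and under every $\PP_x$,
\begin{equation}\label{E}
\frac1T\int_0^Tg(X_t)\dd t\to\pi(g)\quad\text{almost surely, for }g\in L^1.
\end{equation}

\pfof{Proposition \ref{count}}
Gilboa and Pinchasi \cite[Theorem 1.1]{GP} proved that a union of $K\le N$ arithmetic progressions of length $N$ with distinct differences has at least $c_\varepsilon K^{1-\varepsilon}N$ elements, for every $\varepsilon>0$. The set $S_{2N}$ contains $\{h_n,\dots,Nh_n\}$ for $N<n\le2N$. Therefore
\[
c_\varepsilon K(N)^{1-\varepsilon}N\le M(2N)\le M(N)+2NK(N),
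\]
which proves the first two assertions. In the third, $J(T)=\max\{n:T_n\le T\}$, and the equivalence follows.
\done

The next lemma bounds a sum over a row by an integral along the path. The ergodic theorem (\ref{E}) controls these integrals for all rows at once, however slowly $T_n$ grows.

\begin{lem}\label{compare}
Let $0\le\phi\le B$, $mh\le1$ and $C_0=4C_1m$. Put
\[
D=\sum_{k=1}^n\phi(X_{kh})-\frac{C_0}h\int_0^{(n+m)h}\phi(X_t)\dd t .
\]
For $y>0$ and every initial law, $\PP(D>y)\le me^{-cy/B}$. Moreover, $\PP_\pi(D>y)\le Cn\pi(\phi^2)/y^2$.
\end{lem}
\pfof{Lemma \ref{compare}}
For $0\le k<n$ put
\[
U_k=\phi(X_{(k+1)h}),\qquad V_k=\frac1h\int_{kh}^{(k+m)h}\phi(X_t)\dd t,\qquad\xi_k=U_k-4C_1V_k .
\]
Then $D\le\sum\xi_k$, and $\EE[U_k-C_1V_k\mid\mathcal F_{kh}]\le0$ by (\ref{H}). Let $\lambda=1/(C_0B)$. Since $e^s\le1+2s$ and $e^{-s}\le1-s/2$ on $[0,1]$,
\[
\EE[e^{\lambda\xi_k}\mid\mathcal F_{kh}]\le1+2\lambda\,\EE[U_k-C_1V_k\mid\mathcal F_{kh}]\le1.
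\]
The variable $\xi_k$ is $\mathcal F_{(k+m)h}$-measurable. So the sum $\Sigma$ of the $\xi_k$ over one residue class modulo $m$ satisfies $\EE e^{\lambda\Sigma}\le1$, and $\PP(D>y)\le me^{-\lambda y/m}$.

We also have $D\le\sum(\xi_k-\EE[\xi_k\mid\mathcal F_{kh}])$. These terms are orthogonal within each residue class, and $\EE_\pi\xi_k^2\le C\pi(\phi^2)$. Chebyshev's inequality gives the second bound.
\done

\begin{lem}\label{visits}
Let $\eta>0$, $r=\lceil2/\eta\rceil$ and $\pi(E_N)=O(N^{-1-2\eta})$. Under $\PP_\pi$ and every $\PP_x$, almost surely for all large dyadic $N$, each row $n$ of block $N$ has at most $r$ indices $1\le k<n$ with $X_{kh_n}\in E_N$.
\end{lem}
\pfof{Lemma \ref{visits}}
For large $N$ the steps of the block lie in $[1/(2N),1/m]$. Divide the rows into $O(\log N)$ groups of the form $s/2<h_n\le s$. For one group put $\tau=(2N+m)s\ge1$ and
\[
U(x)=\frac1s\,\EE_x\int_0^\tau1_{E_N}(X_u)\dd u .
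\]
For $t\le\tau$, the variable $U(X_t)$ is bounded by the martingale $\EE[s^{-1}\int_0^{2\tau}1_{E_N}(X_u)\dd u\mid\mathcal F_t]$. Its mean is $O(N^{-2\eta})$, by stationarity or by (\ref{U}). By Doob's inequality, outside an event of probability $O(N^{-\eta})$, we have $U(X_t)\le N^{-\eta}$ at all sampling times of the group.

For a step $h$ of the group, (\ref{H}) yields $\sum_{k=1}^{2N}P_{kh}1_{E_N}\le2C_1mU$. After each visit to $E_N\cap\{U\le N^{-\eta}\}$, the row therefore returns to this set with conditional probability at most $CN^{-\eta}$. The probability of more than $r$ visits is at most $(CN^{-\eta})^r=O(N^{-2})$. Summing over groups and rows gives $O(N^{-\eta}\log N+N^{-1})$, and the Borel--Cantelli lemma applies.
\done

For a function $u$ with values in a separable Hilbert space, define
\[
\rho_n(u)^2=\frac1{T_n}\int_0^{T_n}\|u(X_{\kappa_n(t)})-u(X_t)\|^2\dd t .
\]

\pfof{Theorem \ref{erg}(a)}
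We may assume $p\le2$. We first show that
\begin{equation}\label{limsup}
\limsup A_n(g)\le2C_0\pi(g)\quad\text{almost surely, for }0\le g\in L^p .
\end{equation}
As in \cite{Erdos}, we treat large, intermediate and small values of $g$ separately. Fix $0<\varepsilon<1$. Under $\PP_\pi$,
\[
\sum_N\PP\big(g(X_t)>\varepsilon N\text{ for some }t\in S_{2N}\big)\le C\sum_NN^p\,\pi(g>\varepsilon N)<\infty .
\]
For $p=2$ the same bound holds under $\PP_x$, by (\ref{U}) and
\begin{equation}\label{rowsum}
\sum_{k=1}^{n-1}\big(1+(kh_n)^{-1/2}\big)\le n+2nT_n^{-1/2}\le Cn .
\end{equation}
So eventually $g(X_t)\le\varepsilon N$ for all $t\in S_{2N}$.

Suppose $p>1$. Put $\eta=(p-1)/(p+2)$ and $E_N=\{g>N^{1-\eta}\}$, so that $\pi(E_N)=O(N^{-1-2\eta})$. By Lemma \ref{visits}, the visits to $E_N$ at positive times eventually contribute at most $r\varepsilon N$ to any row of the block. Apply Lemma \ref{compare} with $\phi=g\wedge N^{1-\eta}$, with $2N$ terms, and with each step of the block. Since $\sum_NNe^{-c\varepsilon N^\eta}<\infty$, eventually $D\le\varepsilon N$ for all these steps.

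If $p=1$, take $\phi=g\wedge N$ and $r=0$. The number of steps in a block is bounded, by Proposition \ref{count}, and $\sum_NN^{-1}\pi((g\wedge N)^2)\le C\pi(g)$. The second bound of Lemma \ref{compare} again gives $D\le\varepsilon N$ eventually, for all steps of the block.

In both cases, for all large $N$ and $N<n\le2N$,
\[
nA_n(g)\le g(X_0)+\frac{C_0}{h_n}\int_0^{(2N+m)h_n}g(X_t)\dd t+(r+1)\varepsilon N .
\]
Using (\ref{E}) and letting $\varepsilon\to0$ proves (\ref{limsup}).

Next let $u$ be bounded and continuous. If $h_n\le\delta\le t$, the integrand of $\rho_n(u)^2$ is at most $\sup_{t-\delta\le s\le t}\|u(X_s)-u(X_t)\|^2$. By Birkhoff's theorem, the time average of this quantity converges to its stationary mean. This is also true under $\PP_x$, because $X_1$ has a density. The mean tends to $0$ with $\delta$, so
\begin{equation}\label{cont}
\rho_n(u)\to0\quad\text{almost surely, for bounded continuous }u.
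\end{equation}
In particular $A_n(\phi)\to\pi(\phi)$ for bounded continuous real $\phi$. Given $g\in L^p$, apply (\ref{limsup}) to $|g-\phi|$ and let $\pi(|g-\phi|)\to0$.
\done

\pfof{Theorem \ref{erg}(b)}
Choose $N_j$ with $M(N_j)\ge(2^jN_j)^p$, and put $\varepsilon_j=j/M(N_j)$. Let $\delta_j\in(0,1]$ be a lower bound for the gaps in $S_{N_j}\cup\{0\}$. Cut $[a,b]$ into equal cells shorter than $\frac14\min(\sqrt{\delta_j},b-a)$, and let $E_j$ consist of the initial fraction $\varepsilon_j$ of every cell.

For $\delta_j\le t\le1$, whole cells cover at least half of $[x-\sqrt t,x+\sqrt t]\cap[a,b]$. By (\ref{G}), $P_t1_{E_j}\ge c\varepsilon_j$ everywhere. The semigroup property extends this to all $t\ge\delta_j$. By the Markov property,
\[
\PP_x\big(X_t\notin E_j\text{ for all }t\in S_{N_j}\big)\le(1-c\varepsilon_j)^{M(N_j)}\le e^{-cj}.
\]
Let $g=\sum_jjN_j1_{E_j}$, redefined as $0$ on the null set where the series diverges. Then $\|g\|_p\le C\sum j^22^{-j}<\infty$. Almost surely, for each large $j$, some row $n\le N_j$ visits $E_j$, and for that row $A_n(g)\ge j$.
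\done

In part (c) we cannot choose the level sets of $g$, so we must show that the sampling times are well spaced. Let $I_N=\{(k,n):N/2<k\le N<n\le2N\}$. Let $\Lambda_N(\Delta)$ be the number of pairs $(k,n),(k',n')\in I_N$ with $|k/k'-(n/n')^\beta|\le\Delta$.

\begin{lem}\label{spacing}
Fix $0<\beta<1$ and $0<\eta\le1$. For large $N$ and all $\Delta>0$,
\[
\Lambda_N(\Delta)\le C(N^2\log N+\Delta N^4),\qquad\Lambda_N(N^{-4-\eta})\le CN^2 .
\]
\end{lem}
The first bound is the spacing lemma of Fouvry and Iwaniec \cite{FI}. To reach exactly $L^2$ we must remove its logarithm at very small distances. We do so by the determinant method; compare \cite{BP,Huxley}.

\pfof{Lemma \ref{spacing}}
Fix $d_1=\gcd(n,n')$ and $d_2=\gcd(k,k')$, and put $Q_i=2N/d_i\ge1$. The pair is then determined by the fractions $x=n/n'$ and $y=k/k'$. They lie in $[1/2,2]$ and have reduced denominators at most $Q_1$ and $Q_2$. Distinct fractions with denominators at most $Q_i$ differ by at least $Q_i^{-2}$. Choosing first the coordinate with the smaller $Q_i$, we find at most $C(\min(Q_1,Q_2)^2+\Delta Q_1^2Q_2^2)$ points with $|y-x^\beta|\le\Delta$. Summation over $d_1,d_2\le2N$ gives the first bound.

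Now let $\Delta=N^{-4-\eta}$ and $Q=Q_1Q_2$, so that $\Delta\le CQ^{-2-\eta/2}$. Since $\Delta=o(N^{-2})$, two distinct points differ in both coordinates. Their abscissae therefore differ by at least $c\max(Q_1^{-2},Q_2^{-2})\ge c/Q$.

Take four points $(x_i,y_i)$ with abscissae in an interval of length $\ell=\varepsilon Q^{-2/3}$, where $\varepsilon$ is a small constant. Let $D$ be the determinant with rows $(1,x_i,y_i,x_iy_i)$. Clearing denominators shows that either $D=0$ or $|D|\ge Q^{-4}$.

Let $D_0$ be the same determinant with $x_i^\beta$ in place of $y_i$. The Wronskian of $1,x,x^\beta,x^{1+\beta}$ has no zero on $[1/2,2]$. Taking divided differences gives, for small $\varepsilon$,
\[
|D_0|\asymp\prod_{i<j}|x_i-x_j|\le\ell^6 .
\]
Put $u=x-x_1$ and $w=y-x_1^\beta$. Column operations replace the columns by $1$, $u$, $w-\beta x_1^{\beta-1}u$ and $uw$. On the curve $y=x^\beta$ these have sizes $O(1),O(\ell),O(\ell^2),O(\ell^2)$. Passing from $D_0$ to $D$ changes the last two columns by $O(\Delta)$ and $O(\ell\Delta)$. As $\Delta\le\ell$ for large $N$, we obtain $|D-D_0|\le C\Delta\ell^3$.

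It follows that $|D|\le C\varepsilon^3Q^{-4}$. Hence $D=0$ when $\varepsilon$ is small, and
\[
\prod_{i<j}|x_i-x_j|\le C\Delta\ell^3\le CQ^{-4-\eta/2}.
\]
If the interval contains $3s+1$ abscissae, four of them have mutual distances at least $cs/Q$. Thus $s\le CQ^{1/3-\eta/12}$. Covering $[1/2,2]$ by $O(Q^{2/3})$ intervals shows that there are $O(Q^{1-\eta/12})$ points in all. Finally,
\[
\sum_{d_1,d_2\le2N}\Big(\frac{4N^2}{d_1d_2}\Big)^{1-\eta/12}\le CN^2 .
\]
\done

\pfof{Theorem \ref{erg}(c)}
Fix $\lambda>0$. Since $g\notin L^2$, we have $\sum_NN^2|\{g>\lambda N\}|=\infty$. Choose $E_N\subset\{g>\lambda N\}$ with $|E_N|=\min(|\{g>\lambda N\}|,N^{-2})$. Then still $\sum_NN^2|E_N|=\infty$.

Let $\tau=c_0N^{1-\beta}$ and $V_N=\sum_{(k,n)\in I_N}1_{E_N}(X_{kh_n})$. All the times in this sum lie in $[\tau/4,\tau]$. Write $\PP'$ and $\EE'$ for conditioning on $\mathcal F_{\tau/8}$. For large $N$, (\ref{U}) gives $\EE'V_N\ge cN^2|E_N|$ and
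\[
\PP'(X_t\in E_N,\ X_{t'}\in E_N)\le C|E_N|\min\big\{1,\,|E_N|(1+|t-t'|^{-1/2})\big\}.
\]
Moreover, $|kh_n-k'h_{n'}|\ge\frac\tau4|k/k'-(n/n')^\beta|$.

Take $\eta=(1-\beta)/2$ and $\Delta_0=N^{-4-\eta}$. By Lemma \ref{spacing}, the pairs counted by $\Lambda_N(\Delta_0)$ contribute at most $CN^2|E_N|$ to $\EE'V_N^2$. Since $\tau\Delta_0=c_0N^{-4+\eta}$, the other pairs contribute at most
\[
C|E_N|^2\Big(N^4+\sum_{\Delta=2^j\Delta_0\le4,\ j\ge1}\frac{N^2\log N+\Delta N^4}{\sqrt{\tau\Delta}}\Big)\le CN^4|E_N|^2\le CN^2|E_N| .
\]
By the Cauchy--Schwarz inequality, $\PP'(V_N>0)\ge cN^2|E_N|$.

Choose an integer $d$ with $2^{d(1-\beta)}\ge8$. Restrict $\log_2N$ to a residue class modulo $d$ along which $\sum N^2|E_N|$ diverges. Then the earlier events $\{V_{N'}>0\}$ belong to $\mathcal F_{\tau/8}$. L\'evy's conditional Borel--Cantelli lemma gives $V_N>0$ infinitely often. Hence $\limsup A_n(g)\ge\lambda/2$, and $\lambda$ is arbitrary.
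\done

Two more lemmas are needed for the estimator.

\begin{lem}\label{approx}
If $(\mathrm M_p)$ holds and $\|u\|\in L^{2p}$, then $\rho_n(u)\to0$ $\PP_\pi$-almost surely. If $\|u\|\in L^4$, this holds under every $\PP_x$. If only $\|u\|\in L^2$ and $\psi\in L^1$, then $\rho_n(u)\to0$ and $A_n(\psi)\to\pi(\psi)$ in $\PP_x$-probability.
\end{lem}
\pfof{Lemma \ref{approx}}
For bounded continuous $w$,
\[
\rho_n(u)\le\rho_n(w)+A_n(\|u-w\|^2)^{1/2}+\Big(\frac1{T_n}\int_0^{T_n}\|u-w\|^2(X_t)\dd t\Big)^{1/2}.
\]
Apply (\ref{cont}), Theorem \ref{erg}(a) and (\ref{E}), and let $\pi(\|u-w\|^2)\to0$. For the last statement use the same approximation, together with the bound $\EE_xA_n(|\psi|)\le|\psi(x)|/n+C\pi(|\psi|)$ from (\ref{U}) and (\ref{rowsum}).
\done

Let $Y_t=\int_0^tH_s\dd W_s$ take values in a separable Hilbert space, and put $\langle Y\rangle_t=\int_0^t\|H_s\|^2\dd s$. The Hessian of $\cosh(\lambda\|\cdot\|)$ is bounded by $\lambda^2\cosh(\lambda\|\cdot\|)$. By It\^o's formula, $\cosh(\lambda\|Y_t\|)e^{-\lambda^2\langle Y\rangle_t/2}$ is a supermartingale, as in the method of \cite{Pinelis}. Therefore
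\begin{equation}\label{exp}
\PP\big(\|Y_t\|\ge y+\tfrac\lambda2\langle Y\rangle_t\text{ for some }t\big)\le2e^{-\lambda y},\qquad\lambda,y>0 .
\end{equation}
In particular, $Y_T=o(T)$ almost surely when $\langle Y\rangle_T=O(T)$.

\begin{lem}\label{mart}
Assume $(\mathrm J)$, and let one such integral $Y^h$ be given for each value $h$ of the step. There is a constant $C_2$ such that, for every $\lambda>0$, almost surely for all large $n$,
\[
\|Y^{h_n}_{T_n}\|\le\frac\lambda2\langle Y^{h_n}\rangle_{T_n}+\frac{C_2T_n}\lambda .
\]
\end{lem}
\pfof{Lemma \ref{mart}}
Choose $C_2$ with $J(2\tau)\le e^{(C_2-1)\tau}$ for large $\tau$. Apply (\ref{exp}) with $y=C_2\tau/\lambda$ to each step of the rows with $\tau<T_n\le2\tau$. The total exceptional probability is at most $2e^{-\tau}$, which is summable over $\tau=2^j$.
\done

\pfof{Theorem \ref{main}, sufficiency}
Let $v_\theta=f_0-f(\cdot,\theta)$. Substituting Eq. (\ref{sde}) in the contrast gives
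\begin{align*}
\Psi_n(\theta)-\Psi_n(\theta_0)=A_n(v_\theta^2)&+\frac2{T_n}\int_0^{T_n}v_\theta(X_{\kappa_n(t)})\big(f_0(X_t)-f_0(X_{\kappa_n(t)})\big)\dd t\\
&+\frac{2\sigma}{T_n}\int_0^{T_n}v_\theta(X_{\kappa_n(t)})\dd W_t .
\end{align*}
Assume the conditions of (b) or (c). The first term is Lipschitz in $\theta$ with constant $4A_n(F^2)$. By Theorem \ref{erg}(a), it converges almost surely to $\pi(v_\theta^2)$, uniformly in $\theta$. The second term is bounded by $4A_n(F^2)^{1/2}\rho_n(f_0)$, which tends to $0$ by Lemma \ref{approx}.

For the third term, regard $u(x)=(v_\theta(x))_{\theta\in\Theta}$ as an element of the Sobolev space $H^1(\Theta)$. Then $\|u\|\le CF$, and this norm controls the supremum over $\theta$. Write
\[
\int_0^{T_n}u(X_{\kappa_n(t)})\dd W_t=\int_0^{T_n}u(X_t)\dd W_t+Y^{h_n}_{T_n}.
\]
The integral on the right is $o(T_n)$, by (\ref{E}) and (\ref{exp}). Also $\langle Y^{h_n}\rangle_{T_n}=T_n\rho_n(u)^2=o(T_n)$. Lemma \ref{mart}, with $\lambda$ arbitrarily large, gives $Y_{T_n}^{h_n}=o(T_n)$.

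Thus $\Psi_n(\theta)-\Psi_n(\theta_0)\to\pi(v_\theta^2)$ uniformly. The limit is continuous on $\overline\Theta$ and vanishes only at $\theta_0$, so $\hat\theta_n\to\theta_0$.

For (a), the first two terms converge uniformly in probability, by Lemma \ref{approx}. The integral $\int_0^{T_n}u(X_{\kappa_n(t)})\dd W_t$ has bracket $O_\PP(T_n)$, so it is $O_\PP(\sqrt{T_n})$ by (\ref{exp}). The same conclusion follows in probability.
\done

In a linear model with $A_n(g^2)>0$, the NLSE is the projection onto $\overline\Theta$ of
\begin{equation}\label{ratio}
\theta_n^*=\frac{\theta_0\int_0^{T_n}g(X_{\kappa_n(t)})g(X_t)\dd t+\sigma\int_0^{T_n}g(X_{\kappa_n(t)})\dd W_t}{T_nA_n(g^2)} .
\end{equation}
By part (a), $\theta_0$ is almost surely a limit point of $\hat\theta_n$. To prove divergence it suffices to find a second one.

\pfof{Theorem \ref{main}, necessity of $(\mathrm J)$}
Suppose that $(\mathrm J)$ fails. Take $\Theta=(-1,1)$ and $\theta_0=0$, so that the law of $X$ does not depend on $g$. Let $\PP$ be $\PP_\pi$ or the given $\PP_x$. For $g\in C[a,b]$ put
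\[
Z(g)=\sup_n\frac1{T_n}\Big|\int_0^{T_n}g(X_{\kappa_n(t)})\dd W_t\Big| .
\]
It suffices to find $g$ with $Z(g)=\infty$ almost surely. Indeed $A_n(g^2)\le\|g\|_\infty^2$, so (\ref{ratio}) then gives $|\hat\theta_n|=1$ infinitely often. We first show that
\begin{equation}\label{osc}
Z(\phi_\nu)\to\infty\quad\text{in probability as }\nu\to\infty,\qquad\phi_\nu(x)=\cos\nu x .
\end{equation}

Fix $\lambda>0$. Since $(\mathrm J)$ fails, there are arbitrarily large $\tau=2^j$ admitting $\lceil e^{\lambda\tau}\rceil$ rows with distinct steps and $\tau<T_n\le2\tau$. Fix such a family of rows. Let $S$ be the set of its positive sampling times and $\bar h$ its largest step. Note that $\bar h\to0$ as $\tau\to\infty$.

The vector $(X_t)_{t\in S}$ has a density. By the Riemann--Lebesgue lemma, $\EE[V\exp(i\nu\sum k_tX_t)]\to0$ for every bounded random variable $V$ and every nonzero integer vector $(k_t)$. Hence, jointly with $W$, the vector $(\phi_\nu(X_t))_{t\in S}$ converges in law to a family $(\xi_t)_{t\in S}$ of independent variables, independent of $W$. Each $\xi_t$ is the cosine of a uniform angle, with mean $0$ and variance $1/2$.

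For the chosen rows put $\Gamma_n=\int_{h_n}^{T_n}\xi_{\kappa_n(t)}\dd W_t$. Given $\xi$, these form a centered Gaussian vector with variances at most $2\tau$, and
\[
\EE[(\Gamma_n-\Gamma_{n'})^2\mid\xi]\ge d_{nn'}:=\int_1^\tau(\xi_{\kappa_n(t)}-\xi_{\kappa_{n'}(t)})^2\dd t .
\]
Suppose $h_n<h_{n'}$. The common points of the two grids are at least $2h_n$ apart, and $\kappa_n=\kappa_{n'}$ only on the intervals of length $h_n$ that follow them. Thus $\EE d_{nn'}\ge\tau/2-2$. Changing one $\xi_s$ changes $d_{nn'}$ by at most $c_s$, where $c_s\le8\bar h$ and $\sum_sc_s\le8\tau$. The bounded differences inequality gives
\[
\PP(d_{nn'}<\tau/4)\le e^{-c\tau/\bar h}.
\]
There are $O(e^{2\lambda\tau})$ pairs. So, with probability tending to one as $\tau\to\infty$, all the $d_{nn'}$ are at least $\tau/4$.

On this event, Sudakov's minoration gives $\EE[\max\Gamma_n\mid\xi]\ge c\tau\sqrt\lambda$, and the Gaussian Poincar\'e inequality gives $\mathrm{Var}(\max\Gamma_n\mid\xi)\le2\tau$; see \cite{BLM} for these inequalities. Hence $\max\Gamma_n/T_n>c\sqrt\lambda$ with probability tending to one, where $c$ does not depend on $\lambda$. The omitted first cell contributes at most $\tau^{-1}\sup_{t\le1}|W_t|$. Letting $\nu\to\infty$, then $\tau\to\infty$, then $\lambda\to\infty$ proves (\ref{osc}).

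We finish with the category argument used in Banach's principle. The set
\[
\mathcal U_j=\{g\in C[a,b]:\PP(Z(g)>j)>1-1/j\}
\]
is open, by Fatou's lemma. To see that it is dense, fix $g$ and $\varepsilon>0$. Choose $\nu$ with $\PP(Z(\phi_\nu)>2j/\varepsilon)>1-1/(2j)$, and put $g_i=g+i\varepsilon\phi_\nu$ for $1\le i\le2j$. When $Z(\phi_\nu)>2j/\varepsilon$, the triangle inequality allows $Z(g_i)\le j$ for at most one $i$. So $\sum_i\PP(Z(g_i)\le j)<2$, and some $g_i$ belongs to $\mathcal U_j$. Since $\|g_i-g\|_\infty\le2j\varepsilon$, density follows. By Baire's theorem there is $g\in\bigcap_j\mathcal U_j$, and $Z(g)=\infty$ almost surely.
\done

\pfof{Theorem \ref{main}, necessity of $(\mathrm M_{q/2})$}
We may now assume $(\mathrm J)$. We claim that $\hat\theta_n$ diverges almost surely in any linear $L^2$ model with
\begin{equation}\label{blow}
\theta_0\ne0\quad\text{and}\quad\limsup A_n(g^2)=\infty\ \text{ almost surely.}
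\end{equation}
By (\ref{ratio}), the Cauchy--Schwarz inequality and Lemma \ref{mart}, almost surely, for every rational $\lambda>0$ and all large $n$ with $A_n(g^2)>0$,
\[
|\theta_n^*|\le|\theta_0|\bigg(\frac{T_n^{-1}\int_0^{T_n}g(X_t)^2\dd t}{A_n(g^2)}\bigg)^{1/2}+\frac{\sigma\lambda}2+\frac{\sigma C_2}{\lambda A_n(g^2)} .
\]
So $\theta_n^*\to0$ along any subsequence on which $A_n(g^2)\to\infty$. The projection of $0$ onto $\overline\Theta$ is then a limit point of $\hat\theta_n$. It differs from $\theta_0$, which proves the claim.

If $(\mathrm M_{q/2})$ fails, let $g_0\in L^{q/2}$ be the function given by Theorem \ref{erg}(b). Take $g=\sqrt{1+g_0}\in L^q$, $\Theta=(0,2)$ and $\theta_0=1$. Since $g_0$ works for every drift, (\ref{blow}) holds.
\done

\pfof{Theorem \ref{power}}
Power steps satisfy $(\mathrm J)$. If $g\in L^4$, apply Theorem \ref{main}(c). Otherwise Theorem \ref{erg}(c), applied to $g^2$, gives (\ref{blow}).
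\done

\pfof{Theorem \ref{clt}}
Write $h=h_n$ and $T=T_n$. Since $\theta_0$ is interior, the limit law for $\hat\theta_n$ is equivalent to the same law for $\theta_n^*$. By (\ref{ratio}),
\[
A_n(g^2)\sqrt T(\theta_n^*-\theta_0)=\frac\sigma{\sqrt T}\int_0^Tg(X_{\kappa_n(t)})\dd W_t-\theta_0\sqrt TB_n,
\]
where
\[
B_n=\frac1T\int_0^Tg(X_{\kappa_n(t)})\big(g(X_{\kappa_n(t)})-g(X_t)\big)\dd t .
\]
By Lemma \ref{approx}, $A_n(g^2)\to\pi(g^2)$ in probability. By the martingale central limit theorem, the stochastic integral term converges to $\mathcal N(0,\sigma^2\pi(g^2))$. It remains to study $B_n$, whose stationary mean is
\[
\mu(h)=\frac1{2h}\int_0^h\EE_\pi\big(g(X_t)-g(X_0)\big)^2\dd t .
\]

The function $I(\delta)=\delta\,\omega(\delta)^2$ is nondecreasing. Inserting the midpoint of $x$ and $y$ in its definition shows that $I(2\delta)\le8I(\delta)$. Using (\ref{G}) on dyadic ranges of $|x-y|/\sqrt t$, we obtain, for $t,h\le1$,
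\begin{equation}\label{mod}
\EE_\pi\big(g(X_t)-g(X_0)\big)^2\asymp\omega(\sqrt t)^2,\qquad\mu(h)\asymp\omega(\sqrt h)^2 .
\end{equation}
The doubling inequality also gives $\omega(\delta)\ge c\delta$ for small $\delta$, unless $g$ is almost everywhere constant. All assertions therefore follow from two statements of convergence in probability:
\begin{enumerate}[(1)]
\item if $\sqrt T\mu(h)\to0$, then $\sqrt TB_n\to0$;
\item if $g\in L^4$, then $\sqrt T(B_n-\mu(h))\to0$.
\end{enumerate}
It is enough to prove them under $\PP_\pi$. Indeed, by (\ref{U}), under $\PP_x$ the first $\lceil1/h\rceil$ cells contribute $O(1)$ to $TB_n$ in $L^1$. The law of the remaining path is bounded by a constant times the stationary law.

For (1), put $D_n(\phi)=A_n(\phi)-T^{-1}\int_0^T\phi(X_t)\dd t$. Then $2B_n=\rho_n(g)^2+D_n(g^2)$ and $\EE_\pi\rho_n(g)^2=2\mu(h)$. For a stationary reversible Feller process, \cite[Theorem 2.2, $s=0$]{AC} gives
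\[
T\,\EE_\pi D_n(\phi)^2\le Ch\,\pi(\phi^2).
\]
Let $g_1=P_hg$ and write $g^2=(g-g_1)^2+g_1(2g-g_1)$. By Jensen's inequality, (\ref{mod}) and (\ref{U}), we have $\pi((g-g_1)^2)\le C\mu(h)$ and $\|g_1\|_\infty\le Ch^{-1/4}$. Hence
\[
\sqrt T\,\EE_\pi|D_n(g^2)|\le C\sqrt T\mu(h)+Ch^{1/4}\to0 .
\]

For (2), write $B_n=n^{-1}\sum_k\zeta_k$, where $\zeta_k$ is the average of the integrand over $[kh,(k+1)h]$. The spectral gap gives $|\mathrm{Cov}(\zeta_0,\zeta_k)|\le e^{-c(k-1)h}\EE_\pi\zeta_0^2$ for $k\ge1$. Therefore
\[
T\,\mathrm{Var}(B_n)\le C\,\EE_\pi\zeta_0^2\le C\sup_{t\le h}\big(\EE_\pi|g(X_t)-g(X_0)|^4\big)^{1/2}.
\]
The right side tends to $0$, by approximation of $g$ in $L^4$ by continuous functions.
\done

\pfof{Theorem \ref{ext}}
Under $\PP_\pi$, the proofs of Lemmas \ref{compare} and \ref{visits} and of Theorem \ref{erg}(a) use only the Markov property, stationarity, ergodicity, path continuity and (\ref{H}). This proves (a).

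In (b), $X-a$ has the law of the absolute value of a diffusion on $\mathbb R$ with a bounded odd drift. Aronson's theorem gives (\ref{G}), and hence (\ref{H}) and ergodicity. The stationary part of Lemma \ref{approx} and the sufficiency proof of Theorem \ref{main}(b) now apply, with (a) in place of Theorem \ref{erg}(a).
\done

\section{Conclusion}\label{sec5}
Two things can prevent strong consistency of least squares in the stationary two-barrier model. With too many distinct sampling times, the grids repeatedly hit exceptional values of the drift. With too many distinct steps on a short horizon, one of the grids fits the noise. Conditions $(\mathrm M_{q/2})$ and $(\mathrm J)$ are exactly what is needed to exclude these effects in all $L^q$ models. The negative results concern the NLSE, and are not lower bounds for arbitrary estimators.

Two questions are left open. For $p<2$, Theorem \ref{erg}(a) covers the stationary start, and so almost every starting point; we do not know whether it covers every starting point. We also do not know whether the condition of Theorem \ref{clt} remains necessary when $g\in L^2\setminus L^4$.

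\end{document}
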